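# Approximate Identifiability of Path-Specific Effects in Markovian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recanting witness prevents experiments from determining a path-specific effect, but its presence does not say how much remains undetermined. We find the exact worst case for finite Markovian models whose experimental distributions can be reproduced by letting each variable read a random subset of its parents. On every acyclic graph, the largest ambiguity compatible with given reading probabilities is the probability that the edges read contain both a blocked and an unblocked path from one witness to the outcome.

The answer changes when variables have few states. Suppose each of $N$ individuals consults $k$ uniformly random contacts per period, and edges leaving a fixed fraction of the population are blocked, so that on average $\lambda$ contacts are unblocked. For fixed $1<\lambda<k$, the worst-case ambiguity after $T$ periods vanishes if and only if $(k\lambda)^T=o(N)$ when domain sizes are unrestricted, and if and only if $\lambda^T=o(N)$ when they are fixed. For $\lambda\le1$ it vanishes for every $T$.

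## 1 Introduction

A path-specific effect measures the influence that a treatment exerts through a chosen part of a causal graph [13]. Avin, Shpitser and Pearl [2] showed that, in Markovian models, experiments determine such an effect exactly when there is no *recanting witness*. This is a variable that the treatment reaches by an unblocked path, and that reaches the outcome by both a blocked and an unblocked path. They call the resulting pattern a kite. Shpitser [16] extended the criterion to hidden confounders.

Kites are hard to avoid. They arise in the simplest models of contagion [12], and Levis and Bonvini [10] argue that applications should be expected to contain many witnesses. One remedy is to assume monotonicity or the absence of an interaction [17]. Another is to compute bounds. Miles et al. [11] use linear programming, Levis and Bonvini [10] use optimal transport, and Zhang et al. [18] reduce general counterfactual bounds to polynomial programs. Le et al. [9] bound the distance to an identifiable substitute.

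These methods either treat one small graph or return an optimization problem for each data set. They do not describe how the ambiguity depends on the graph. The closing section of [2] observes that kites are harmless in linear models, and asks about other special cases and about large graphs. We determine how far the exemption of linear models extends, and when it extends to large nonlinear systems.

### 1.1 A Motivating Example

A health campaign $Z$ runs in a town of $N$ people for $T$ weeks. Experiments show that each person's weekly opinion is distributed as if it were formed from the campaign and the previous opinions of three random residents. The rule for combining these may be nonlinear, and may vary across people and weeks. We assume there are no hidden common causes.

Half of the residents are adults. We want the effect of the campaign on one final opinion $Y$, excluding every path that passes through a child. Almost every variable that belongs to an adult is a recanting witness, so the effect is not identifiable.

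Our results say more. Let $T\sim c\ln N$ and let $N$ grow.

- If $c<0.66$, the ambiguity tends to zero, however many values an opinion can take.
- If $0.67<c<2.46$, it tends to zero for any fixed number of values. With unrestricted domains, its worst case tends to $3-\sqrt5\approx0.76$.
- If $c>2.47$, its worst case stays bounded away from zero even for binary opinions.

### 1.2 Outline and Discussion of the Approach

We write each experimental table as a mixture of tables that depend on subsets of the parents. The mixture weights define a random subgraph. Our main result, Theorem 2, says that the worst-case ambiguity *equals* the probability that this subgraph completes a kite. The criterion of [2] is the case in which every parent is always read, and additive tables are the case in which at most one is read. The equality concerns the worst tables with the given weights. Particular tables may have narrower sharp bounds.

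The models that attain this value use large domains, and we show that this cannot be avoided. For small domains and layered graphs we prove a different bound, Theorem 3. Together with matching examples, the two theorems give the thresholds above.

Several tools come from elsewhere. Mixtures over the inputs read are due to Kalikow [7], and exploring them backwards is standard in perfect simulation [6]. They also appear as the triggering sets of [8]. Pfeffer [14, 15] studied mixtures of single-parent tables, and approximations by them, for inference in dynamic networks. The proof of Theorem 3 is in the spirit of the entropy arguments of [3, 5]. These works concern a single world, whereas we must control every way of coupling two worlds that agrees with the experiments. To our knowledge, the exact width and the two thresholds are new.

## 2 Preliminaries

We use capital letters for variables and lower case for their values. Logarithms are natural.

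### 2.1 Causal Models and Experiments

Let $G$ be a finite directed acyclic graph. A *Markovian model* $M$ on $G$ gives each variable a finite domain and an equation $V=f_V(Pa(V),U_V)$, where the exogenous variables $U_V$ are mutually independent. A function may ignore some of its arguments. All models below are Markovian.

The *table* of $V$ is $K_V(v\mid pa)=P(f_V(pa,U_V)=v)$. Write $P_*$ for the collection of all interventional distributions. It contains every table, and the tables determine it by truncated factorization. Thus two models on $G$ have the same $P_*$ exactly when they have the same tables.

### 2.2 Path-Specific Effects

Fix a treatment $Z$ with values $z\ne z^*$, an outcome $Y$, and a set $g$ of edges. Edges outside $g$ are *blocked*. Edges into $Z$ and non-ancestors of $Y$ play no role, so we delete them.

Each variable has two *copies*, which share its exogenous variable. Put $Z^0=z^*$ and $Z^1=z$. The copy $V^0$ applies $f_V$ to the copies $R^0$ of its parents. The copy $V^1$ uses $R^1$ if $R\to V$ is in $g$, and $R^0$ otherwise. The $g$-specific effect [13, 2] on a set $E$ of outcome values is
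$$P(Y^1\in E)-P(Y^0\in E).$$
The copies $V^0$ jointly follow the experiment $do(z^*)$, so only the first term is in question.

Call $V\neq Z$ *live* if $g$ contains a directed path from $Z$ to $V$. By induction, $V^1=V^0$ for every other $V\ne Z$, and we keep only the copy $V^0$ of such a variable. We assume $Y$ is live, since otherwise the effect is zero.

An edge $R\to V$ is *open* if it is in $g$ and $R$ is live or equal to $Z$. A path is open if all its edges are. The *input* that $V^1$ takes from $R$ is then $R^1$ along an open edge, and $R^0$ along any other edge.

## 3 Sampled Subgraphs

**Definition 1** (reading scheme)**.** *A reading scheme $\mu$ gives each $V\ne Z$ a distribution $\mu_V$ on the subsets of $Pa(V)\setminus\{Z\}$. A model conforms to $\mu$ if, for each such $V$,*
$$K_V(v\mid pa)=\sum_S\mu_V(S)\,K_{V,S}(v\mid pa),\tag{1}$$
*where $K_{V,S}$ is a conditional distribution that depends only on the parents in $S\cup\{Z\}$.*

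Conformity is a property of $P_*$, and for given $\mu$ it is a linear feasibility condition. We do not assume that any individual unit ignores any parent.

Every model conforms to the scheme that always reads all parents. A noisy-OR table conforms to the scheme that reads each parent independently, with its link probability. A third example is the finite analogue of a linear equation. Call a table *additive* if it has the form $a_0(v)+\sum_{R\in Pa(V)}a_R(v,r)$.

**Lemma 1** (cf. [14])**.** *An additive table satisfies (1) for some $\mu_V$ supported on sets of size at most one.*

Proofs that are omitted or outlined in the text are given in full in the appendix.

**Definition 2** (width)**.** *For $d\ge2$, let $\Delta_d$ be the supremum of*
$$\big|P(Y^1\in E)_M-P(Y^1\in E)_{M'}\big|$$
*over all $E$ and all pairs of models on $G$ that share $P_*$, conform to $\mu$, and have at most $d$ values per observed variable. Let $\Delta=\sup_d\Delta_d$.*

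Any conforming model that matches the experiments therefore gives the effect to within $\Delta$. No function of $P_*$ can guarantee an error below $\Delta/2$.

**Definition 3** (kite probability)**.** *Draw sets $S_V\sim\mu_V$ independently, and let $\Gamma$ consist of the edges $R\to V$ with $R\in S_V$. A live variable $R$ is a sampled witness if $\Gamma$ has a directed path from $R$ to $Y$ that lies in $g$, and another that does not. Let $\kappa_R$ be the probability of this event. Let $\kappa$ be the probability that some sampled witness exists.*

Liveness refers to the whole of $g$. The path from the treatment to the witness is not sampled, and Section 4 shows why it cannot be.

The definition can be restated in terms of copies. Given the sets $S_V$ and an initial set of *requested* copies, let each requested copy $V^e$ request its inputs from the variables in $S_V$, and continue until nothing changes.

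**Lemma 2.** *Starting from $Y^1$, both copies of $R$ are requested if and only if $R$ is a sampled witness.*

*Proof:* The copy $R^1$ is requested exactly when $\Gamma$ has an open path from $R$ to $Y$, and this forces $R$ to be live. The copy $R^0$ is requested exactly when $\Gamma$ has a path from $R$ to $Y$ that is not open. A path from a live variable is open exactly when it lies in $g$. □

## 4 Problematic Models

We first construct models in which every sampled witness counts in full. Each variable carries a random bit, which the treatment may or may not reverse. The variables pass on all the bits they have seen, and the outcome looks for a contradiction.

**Theorem 1.** *Let $G$ have $n$ variables besides $Z$, and let $\mu$ be any reading scheme. There are two models conforming to $\mu$, with the same $P_*$, whose $g$-specific effects on $\{Y=1\}$ are $0$ and $\kappa$. In both, $Y$ is binary, every variable has at most $4^n$ values, and no table depends on the value of $Z$.*

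*Proof:* Let $Z$ be a fair bit, with $z^*=0$ and $z=1$. For $V\ne Z,Y$, a value of $V$ is a set of pairs $(R,b)$, where $R\neq Z$ is $V$ or an ancestor of $V$, and $b\in\{0,1\}$. We require exactly one pair with first entry $V$, and call its second entry $\mathrm{bit}(V)$. Put $\mathrm{bit}(Z)=Z$.

Let $U_V=(S_V,\xi_V)$, where $S_V\sim\mu_V$ and $\xi_V$ is an independent fair bit. The equation of $V$ is
$$V=\{(V,b_V)\}\ \cup\bigcup_{R\in S_V}(\text{value of }R).$$
Let $Y=1$ if the union of the values of the variables in $S_Y$ contains both $(R,0)$ and $(R,1)$ for some $R$. Otherwise let $Y=0$.

The two models differ only in $b_V$. In $M$, put $b_V=\xi_V$. To define $M'$, choose an open edge $\tau(V)\to V$ for each live $V$ and put
$$b_V=\xi_V\oplus\mathrm{bit}(\tau(V)).\tag{2}$$
For the remaining variables keep $b_V=\xi_V$.

For any fixed parent values, $b_V$ is fair and independent of $S_V$ in both models. The tables therefore agree, conform to $\mu$, and do not depend on $Z$.

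By induction, the value of a copy consists of the names and bits of all copies requested from it, including itself. Hence $Y^0=0$ in both models. Also, $Y^1=1$ exactly when two copies of one variable are requested and their bits differ. In $M$ the bits never differ. In $M'$ they differ at $Z$, and so by (2) they differ at every live $V\ne Y$. Lemma 2 now gives $P(Y^1=1)_{M'}=\kappa$. □

Equation (2) carries the treatment to a witness along edges on which no experiment detects any influence. This is why the tail of the kite is not sampled.

The zeros in these tables are inessential. Independently for each $V\ne Z$, replace its mechanism with probability $\varepsilon$ by a uniformly random function of its parents. The tables become positive, still agree and still conform, while $P(Y^1=1)$ moves by at most $n\varepsilon$ in each model.

Binary variables can track one witness.

**Lemma 3.** *For every live $R\ne Y$, we have $\Delta_2\ge\kappa_R/2$.*

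*Proof:* Keep $Z$ as above. Let $R$ and its other non-descendants equal their bits $b_V$, defined as in $M$ and $M'$. Let each proper descendant $V$ of $R$ be the disjunction of those members of $S_V$ that are $R$ or descendants of $R$. An empty disjunction is $0$. The two models conform to $\mu$ and share their tables.

Now $Y^1$ is the disjunction of the requested copies of $R$. Each copy of $R$ is a fair bit, and the pair is independent of $\Gamma$. If at most one copy is requested, the models give $Y^1$ the same conditional law. If both are requested, $Y^1=1$ has conditional probability $1/2$ in the first model and $1$ in the second. □

## 5 Main Results

### 5.1 The Exact Width

**Theorem 2.** *For every graph, effect and reading scheme, $\Delta=\kappa$. Moreover, the decompositions (1) determine a measure $\nu$ of total mass $1-\kappa$ such that every Markovian model with these tables satisfies*
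$$\nu(E)\le P(Y^1\in E)\le\nu(E)+\kappa\qquad\text{for all }E.\tag{3}$$

*Proof:* Theorem 1 gives $\Delta\ge\kappa$. Models with the same $P_*$ admit the same decompositions, so (3) gives the reverse inequality.

To prove (3), let $\mathbf C$ be a set of copies of variables other than $Z$. Write $\mathcal L(\mathbf C)$ for its joint law. Write $\kappa(\mathbf C)$ for the probability that both copies of some variable are requested when we start from $\mathbf C$. We construct a nonnegative measure $\nu_{\mathbf C}$ of mass $1-\kappa(\mathbf C)$, depending only on (1), such that $\mathcal L(\mathbf C)\ge\nu_{\mathbf C}$ in every model with the given tables.

For empty $\mathbf C$ take the unit mass. Otherwise fix a topological order, and use induction on the last variable $V$ that has a copy in $\mathbf C$. If both of its copies are present, then $\kappa(\mathbf C)=1$ and we take $\nu_{\mathbf C}=0$.

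Suppose only $V^e$ is present. Let $\mathbf C_S$ consist of $\mathbf C\setminus\{V^e\}$ together with the inputs of $V^e$ from $S$. Let $\Phi_S$ be the following Markov kernel. It takes an assignment to $\mathbf C_S$, draws $V^e$ from $K_{V,S}$, and returns the resulting assignment to $\mathbf C$. The input from $Z$, if there is one, is a known constant.

The variable $U_V$ is independent of all copies of earlier variables. Given those copies, $V^e$ therefore follows $K_V$ evaluated at its inputs. By (1),
$$\mathcal L(\mathbf C)=\sum_S\mu_V(S)\,\Phi_S\,\mathcal L(\mathbf C_S).$$
Define $\nu_{\mathbf C}=\sum_S\mu_V(S)\,\Phi_S\,\nu_{\mathbf C_S}$. Markov kernels preserve inequalities between measures, so $\mathcal L(\mathbf C)\ge\nu_{\mathbf C}$ by induction.

It remains to check the mass. Requests only move to earlier variables, so the other copy of $V$ is never requested. Since $S_V$ is independent of the earlier sets, $\kappa(\mathbf C)=\sum_S\mu_V(S)\kappa(\mathbf C_S)$. Markov kernels preserve mass, and hence $\nu_{\mathbf C}$ has mass $1-\kappa(\mathbf C)$.

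Take $\nu=\nu_{\{Y^1\}}$, which has mass $1-\kappa$ by Lemma 2. Then $\mathcal L(Y^1)-\nu$ is a nonnegative measure of mass $\kappa$, which is (3). □

The interval (3) can be estimated by simulation. Draw $\Gamma$ and test for a sampled witness. If there is none, generate the requested copies from the tables $K_{V,S_V}$. Then $\nu(E)$ is the probability of finding no witness and generating an outcome in $E$.

If all parents are always read, $\kappa$ is $1$ when a recanting witness exists and $0$ otherwise. This recovers the Markovian criterion of [2]. At the other extreme, we obtain the exact cost of a departure from additivity.

**Corollary 1.** *Suppose every table is $1-\varepsilon$ times an additive table plus $\varepsilon$ times an arbitrary table. Suppose no directed path has more than $\ell\ge2$ variables besides $Z$. Then $P_*$ confines the effect to an interval of length $1-(1-\varepsilon)^{\ell-2}$. For each $\ell$ and $\varepsilon$ there is an example that requires this length.*

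The bound does not depend on the number of witnesses, the degrees, or the domain sizes.

### 5.2 Variables with Few States

The variables of Theorem 1 store long records. No construction with polynomially many states can replace it.

**Lemma 4.** *For each $n$ there is an instance with $n+4$ variables for which $\kappa\ge1-1/e$, while $\Delta_d\le(2\ln d)^{1/2}\,n^{-1/4}$ for every $d$.*

A width of $1/2$ in this instance thus needs $d\ge e^{\sqrt n/8}$. The two reports about a witness affect the outcome only if the variables in between can carry them to a place where they are compared.

The next theorem turns this into a general bound. Call $G$ *layered* if the variables other than $Z$ form layers $L_0,\dots,L_T$, and every edge not leaving $Z$ goes from one layer to the next. For a live $V$, let $O(V)$ be the set of parents other than $Z$ that are joined to $V$ by open edges. Let $w_V$ be the expected number of open paths from $V$ to $Y$ in $\Gamma$, with $w_Y=1$. Finally, let
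$$\beta_V=\max_{S:\,\mu_V(S)>0}\ \mu_V\{S':S\cap S'\cap O(V)\ne\emptyset\}.$$
This bounds the chance that a second reading by $V$ repeats an open parent from the first.

**Theorem 3.** *For every layered graph, effect and reading scheme,*
$$\Delta_d\le\Big(2d\sum_{V\text{ live}}w_V\beta_V\Big)^{1/2}.$$

*Proof outline:* Run the experiment $do(z^*)$ and use its results as the inputs on edges that are not open. Along open edges, propagate marginal distributions as though the parents were independent. This uses only $P_*$. The relative entropy between the true conditional law of $V^1$ and this approximation increases by at most $d\beta_V$ at $V$. Earlier errors are inherited in proportion to the reading probabilities. □

Only open paths appear in the bound, however many blocked paths there are.

### 5.3 Two Horizons

**Definition 4** (population model)**.** *Fix an integer $k\ge2$ and a rational $\theta\in(0,1)$, and put $\lambda=k\theta$. There are $N$ individuals, of whom $\theta N$ form a group $A$. Each layer $L_0,\dots,L_{T-1}$ has one variable per individual, and $L_T=\{Y\}$. The parents of a variable are $Z$ and the whole previous layer. The set $g$ consists of the edges leaving $Z$ and the edges leaving members of $A$. Each variable outside $L_0$ reads the set obtained from $k$ independent uniform draws in the previous layer.*

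Let $\rho$ be the survival probability of a branching process with $\mathrm{Binomial}(k,\theta)$ offspring. It is positive exactly when $\lambda>1$.

**Theorem 4.** *In the population model, let $N\to\infty$ with $k$ and $\theta$ fixed, and let $T=T_N\geq1$ be arbitrary.*

*(i) If $\lambda\le1$, then $\Delta\to0$.*

*(ii) If $\lambda>1$, then $\Delta\to0$ if and only if $(k\lambda)^T/N\to0$. If $(k\lambda)^T/N\to\infty$, then $\Delta\to\rho$.*

*(iii) If $\lambda>1$ and $d\ge2$ is fixed, then $\Delta_d\to0$ if and only if $\lambda^T/N\to0$.*

*Proof outline:* At distance $t$ from $Y$, about $k^t$ variables are requested, and about $\lambda^t$ of them along open paths. A sampled witness appears once the product reaches $N$, and Theorem 2 applies. Theorem 3 shows that variables with few states cannot exploit it until $\lambda^t$ alone reaches order $N$. At that point a prescribed variable is a sampled witness with probability bounded away from zero, and Lemma 3 applies. □

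In the example of Section 1.1, $k=3$ and $\theta=1/2$. The horizons are $\ln N/\ln4.5$ and $\ln N/\ln1.5$. The extinction probability solves $q=((1+q)/2)^3$, which gives $\rho=3-\sqrt5$.

## 6 Conclusions

In Markovian models the recanting witness criterion has an exact quantitative form: the worst-case width is the probability of a sampled witness. This gives the best possible guarantee from reading probabilities alone, and the best possible guarantee for nearly additive tables. In large populations, bounding the number of states extends the horizon of approximate identification from $\ln N/\ln(k\lambda)$ to $\ln N/\ln\lambda$, and a binary example shows that it extends no further.

Two questions remain open. Theorem 3 depends on $d$, whereas the bound in Lemma 4 depends on $\ln d$, and we do not know the horizon when $d$ grows polynomially with $N$. Also, our upper bounds use the independence of the exogenous variables. We have no corresponding formula for the recanting districts of [16].

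## 7 Appendix: Proofs

We write $D(p\|q)$ for relative entropy and $I$ for mutual information. We use the chain rule, joint convexity and data processing [4]. We also use Pinsker's inequality, $|p(E)-q(E)|\le\sqrt{D(p\|q)/2}$, and the bound $D(p\|q)\le\sum_v(p(v)-q(v))^2/q(v)$, which follows from $\ln x\le x-1$.

**Proof of Lemma 1.** Put $b_R(v,r)=a_R(v,r)-\min_{r'}a_R(v,r')\ge0$. Then
$$K_V(v\mid pa)=c(v)+\sum_Rb_R(v,r),\qquad c(v)=\min_{pa}K_V(v\mid pa)\ge0.$$
The sum over $v$ is $1$ for all parent values. Varying one parent shows that $\sum_vb_R(v,r)$ does not depend on $r$. Normalizing each nonzero term gives (1), with $c$ and any term for $Z$ assigned to $S=\emptyset$. □

**Proof of Corollary 1.** By Lemma 1, the tables conform to a scheme in which $|S_V|\ge2$ has probability at most $\varepsilon$. Walk backwards from $Y$ in $\Gamma$ for as long as the current variable reads exactly one parent.

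Suppose $R$ is a sampled witness. Its two paths to $Y$ are distinct, so the walk stops at a variable $V$ with $|S_V|\ge2$, and there are two distinct paths from $R$ to $V$. One of them has at least three variables. Hence $V$ is among the first $\ell-2$ variables visited. Each visit reveals a fresh set, so $\kappa\le1-(1-\varepsilon)^{\ell-2}$. Apply Theorem 2.

For the example, let $g$ be the chain $Z\to V_1\to\dots\to V_\ell=Y$, and add blocked edges $V_{i-2}\to V_i$ for $i\ge3$. For $i\ge 2$, let $V_i$ always read $V_{i-1}$. For $i\ge3$, let it also read $V_{i-2}$ with probability $\varepsilon$. Conforming tables have the required form, because a table that depends on one parent is additive. A sampled witness exists exactly when a blocked edge is read, so Theorem 1 attains the bound. □

**Proof of Lemma 4.** Take edges $Z\to R_i$, $R_i\to V$ and $R_i\to W$ for $i\le n$, together with $V\to Y$ and $W\to Y$. Block only $W\to Y$. Let $V$ and $W$ read each $R_i$ independently with probability $p=n^{-1/2}$, and let $Y$ read both parents. Then $\kappa=1-(1-1/n)^n\ge1-1/e$.

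Take a conforming model with at most $d$ states, and write $X_i=R_i^1$. These variables are independent. Hence, for a fixed index set $S$,
$$I(X_S;W^0)=\sum_{i\in S}I\big(X_i;W^0,(X_j)_{j\in S,\,j<i}\big)\le\sum_{i\in S}I\big(X_i;W^0\mid(X_j)_{j<i}\big).$$
Given $X$ and $W^0$, the copy $V^1$ follows $K_V(\cdot\mid X)$. By (1), it can be simulated from a fresh $S\sim\mu_V$ and the values $X_S$. Averaging the last inequality over $S$ gives
$$I(V^1;W^0)\le p\,I(X;W^0)\le p\ln d.$$
So the law of $(V^1,W^0)$ is within $\sqrt{p\ln d/2}$, in total variation, of the product of its marginals. That product and $K_Y$ are determined by $P_*$. Two models with the same $P_*$ therefore differ by at most $\sqrt{2p\ln d}$. □

**Proof of Theorem 3.** Fix a conforming model with at most $d$ states. Let $\mathcal F_t$ be generated by the exogenous variables of layers $0,\dots,t$, and let it be trivial for $t<0$.

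Take a live $V\in L_t$. Let $C(V)$ be its parents outside $O(V)\cup\{Z\}$. For an assignment $x$ to $O(V)$, let $\widetilde K_V(\cdot\mid x)$ be the table of $V$ evaluated at $x$, at the values $R^0$ for $R\in C(V)$, and at the input of $V^1$ from $Z$, if any. Define the random distributions
$$p_V=\widetilde K_V\big(\cdot\mid(R^1)_{R\in O(V)}\big),\qquad m_V=\sum_x\widetilde K_V(\cdot\mid x)\prod_{R\in O(V)}m_R(x_R).$$
The first is the law of $V^1$ given $\mathcal F_{t-1}$. The second is a function of the tables and of the copies $R^0$ in earlier layers. In particular, $\mathbb E\,m_Y(E)$ is determined by $P_*$.

Let $\mathcal H$ be generated by $\mathcal F_{t-2}$ and $(R^0)_{R\in C(V)}$. Given $\mathcal F_{t-2}$, the copies of a variable $R\in L_{t-1}$ are functions of $U_R$ alone. Since $O(V)$ and $C(V)$ are disjoint, the copies $(R^1)_{R\in O(V)}$ are independent given $\mathcal H$, with laws $p_R$. Therefore
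$$\bar p_V:=\mathbb E[p_V\mid\mathcal H]=\sum_x\widetilde K_V(\cdot\mid x)\prod_{R\in O(V)}p_R(x_R).$$
Both $\bar p_V$ and $m_V$ are $\mathcal H$-measurable. Splitting the logarithm gives
$$\mathbb E[D(p_V\|m_V)\mid\mathcal H]=\mathbb E[D(p_V\|\bar p_V)\mid\mathcal H]+D(\bar p_V\|m_V).\tag{4}$$

Consider the first term on the right. Fix $v$ and use (1) to write $p_V(v)=\sum_S\mu_V(S)a_S$, where $0\le a_S\le1$. Given $\mathcal H$, the variables $a_S$ and $a_{S'}$ are independent unless $S\cap S'\cap O(V)\neq\emptyset$. In that case their conditional covariance is at most $\mathbb E[a_S\mid\mathcal H]$. Hence
$$\mathrm{Var}(p_V(v)\mid\mathcal H)\le\beta_V\,\bar p_V(v).$$
Divide by $\bar p_V(v)$ and sum over the values for which it is positive. This shows that the first term is at most $d\beta_V$.

For the second term, expand both distributions by (1). Joint convexity, data processing and additivity over product measures give
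$$D(\bar p_V\|m_V)\le\sum_S\mu_V(S)\sum_{R\in S\cap O(V)}D(p_R\|m_R).$$
Put $D_V=\mathbb E\,D(p_V\|m_V)$. Taking expectations in (4) yields
$$D_V\le d\beta_V+\sum_{R\in O(V)}P(R\in S_V)\,D_R.$$

The edges of a directed path have distinct heads, so they enter $\Gamma$ independently. Unrolling the recursion therefore gives $D_Y\le d\sum_Vw_V\beta_V$. Since $P(Y^1\in E)=\mathbb E\,p_Y(E)$, the inequalities of Pinsker and Jensen give
$$|P(Y^1\in E)-\mathbb E\,m_Y(E)|\le\Big(\frac d2\sum_Vw_V\beta_V\Big)^{1/2}.$$
Apply this to both models of a pair with the same $P_*$. □

**Proof of Theorem 4.** Every variable other than $Z$ is live, and $\Delta=\kappa$ by Theorem 2. Say that the layer $L_{T-t}$ has *depth* $t$. Starting from $Y^1$, let $O_t$ be the set of variables at depth $t$ whose copy $1$ is requested. Let $B_t$ be the corresponding set for copy $0$, and put $H_t=O_t\cup B_t$. By Lemma 2, the sampled witnesses at depth $t$ are the members of $O_t\cap B_t$.

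The set $O_{t+1}$ consists of the members of $A$ drawn by $O_t$. The set $H_{t+1}$ consists of all variables drawn by $H_t$. To treat both, let $(C_t,a)$ be $(O_t,\theta)$ or $(H_t,1)$, and put $m=ka$.

Let $J_t$ be a branching process with $J_0=1$ and $\mathrm{Binomial}(k,a)$ offspring. We use the following standard facts [1, Chapter I]. First, $\mathbb EJ_t=m^t$. If $m>1$, then $\mathbb EJ_t^2\le c_1m^{2t}$ for a constant $c_1$, and $J_t/m^t$ converges almost surely to a limit $J_\infty$. In that case $P(J_\infty>0)$ is the survival probability. For $a=1$ we have $J_\infty=1$.

**Claim 1.** *The processes can be coupled so that $|C_t|\le J_t$. If $m>1$, then also $\mathbb E(J_t-|C_t|)\le c_2m^{2t}/N$, where $c_2$ depends only on $k$ and $a$.*

*Proof:* At step $t$, add $J_t-|C_t|$ fictitious members that make their own draws. Let $J_{t+1}$ count all draws that land in the permitted set of $aN$ variables, with multiplicity. This gives the coupling.

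The number of distinct permitted variables drawn by $C_t$ is at least the number of its permitted draws minus the number of coinciding pairs of its draws. Given the past, the latter has mean at most $k^2|C_t|^2/N$. Thus $e_t=\mathbb E(J_t-|C_t|)$ satisfies $e_0=0$ and
$$e_{t+1}\le m\,e_t+c_1k^2m^{2t}/N.$$
Summing the geometric series proves the claim. □

In particular, if $m>1$, $t\to\infty$ and $m^t/N\to0$, then $|C_t|/m^t$ converges in distribution to $J_\infty$. From now on, $J_t$, $J_\infty$, $c_1$ and $c_2$ refer to $a=\theta$.

**Claim 2.** *We have $\kappa\le\sum_{t=1}^T(k\lambda)^t/N$ and $\limsup\kappa\le\rho$.*

*Proof:* Suppose the least depth of a sampled witness is $t$. Then $O_{t-1}$ and $B_{t-1}$ are disjoint. The witness lies in $A$, so its outgoing edges are open, and it must have been drawn both from $O_{t-1}$ and from $B_{t-1}$.

Since $|B_{t-1}|\le k^{t-1}$, there are at most $k^{t+1}|O_{t-1}|$ such pairs of draws. Each pair coincides inside $A$ with probability $\theta/N$. As $\mathbb E|O_{t-1}|\le\lambda^{t-1}$, the least depth equals $t$ with probability at most $(k\lambda)^t/N$. This proves the first statement.

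A sampled witness deeper than $s$ requires $O_s\ne\emptyset$. Hence, for every fixed $s$,
$$\kappa\le\sum_{t=1}^s(k\lambda)^t/N+P(J_s>0).$$
Let $N\to\infty$ and then $s\to\infty$. □

Claim 2 proves (i) and the sufficiency in (ii). Assume $\lambda>1$ for the rest of the proof.

**Claim 3.** *Let $x>0$. Along any subsequence with $(k\lambda)^T\ge xN$, we have $\liminf\kappa\ge1-\mathbb E\,e^{-xJ_\infty}$.*

*Proof:* Let $t$ be least with $(k\lambda)^t\ge xN$. Then $t\le T$, $t\to\infty$, and $k^t/N\le k\lambda x/\lambda^t\to0$. By Claim 1, $|O_t|/\lambda^t$ converges in distribution to $J_\infty$, and $|H_{t-1}|/k^{t-1}$ converges in probability to $1$. Also $\mathbb E|O_{t-1}|/k^{t-1}\le\theta^{t-1}\to0$. Hence
$$Q:=|H_{t-1}\setminus O_{t-1}|/k^{t-1}\to1\quad\text{in probability.}$$

Condition on the draws made at depths below $t-1$, and on those made by $O_{t-1}$. This fixes $O_t$ and $Q$. The members of $H_{t-1}\setminus O_{t-1}$ lie in $B_{t-1}$, and they make $Qk^t$ further independent draws. Any of these that lands in $O_t$ produces a sampled witness. Therefore
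$$1-\kappa\le\mathbb E\exp\big(-Qk^t|O_t|/N\big)\le\mathbb E\exp\big(-xQ|O_t|/\lambda^t\big)\to\mathbb E\,e^{-xJ_\infty}.\qquad\square$$

The bound in Claim 3 is positive for every $x>0$, and it tends to $\rho$ as $x\to\infty$. Together with Claim 2, this completes (ii).

For (iii), note that $\beta_V\le k^2/N$, and that $\beta_V=0$ at depth $T$. The weights $w_V$ at depth $t$ sum to at most $\lambda^t$. Theorem 3 gives
$$\Delta_d\le k\sqrt{\frac{2d\,\lambda^T}{(\lambda-1)N}},$$
which proves sufficiency. Since $\Delta_d\ge\Delta_2$, necessity follows from Lemma 3 and our last claim.

**Claim 4.** *Let $x>0$. Along any subsequence with $\lambda^T\ge xN$, we have $\liminf\max_R\kappa_R>0$.*

*Proof:* Decrease $x$ so that $c_2x\le1/2$. Let $s$ be greatest with $\lambda^{s+2}\le xN$. For large $N$ we have $s\ge0$, $s+2\le T$ and $xN/\lambda^3<\lambda^s\le xN$.

Claim 1 gives $\mathbb E|O_s|\ge\lambda^s/2$ and $\mathbb E|O_s|^2\le c_1\lambda^{2s}$. The Paley–Zygmund inequality states that $P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\,\mathbb EX^2)$ for $X\ge0$. It yields
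$$P(|O_s|\ge\delta N)\ge\frac1{16c_1},\qquad\delta=\frac{x}{4\lambda^3}.$$

Condition on such a set $O_s$. Each variable at depth $s+1$ is drawn by $O_s$ with probability at least $1-e^{-\delta}$. These events are pairwise negatively correlated, because $1-2/N\le(1-1/N)^2$. Put
$$\delta'=\tfrac12\min(\theta,1-\theta)(1-e^{-\delta}).$$
By Chebyshev's inequality, with probability $1-o(1)$ the set $O_s$ draws at least $\delta'N$ variables inside $A$ and at least $\delta'N$ outside $A$.

The first of these groups lies in $O_{s+1}$, and the second in $B_{s+1}$. They are disjoint, so their own draws are independent. A fixed member $R$ of $A$ at depth $s+2$ is thus drawn by both groups with probability at least $(1-e^{-\delta'})^2$. We conclude that
$$\kappa_R\ge(1-o(1))\,\frac{(1-e^{-\delta'})^2}{16c_1}.$$
This proves the claim, and with it the theorem. □
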